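# Iterative Coresets of Square-Root Size for All Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $l_2$-regularized empirical loss minimization when the data is spread arbitrarily over machines and both rounds and messages are costly. Reddi, Póczos and Smola proposed optimizing, in each round, over a weighted subset of the data plus one linear function. Their convergence theorem covers margin losses, and its subset is a cover that can be exponentially large in the dimension $d$. We give an algorithm of the same form for arbitrary convex $G$-Lipschitz losses. With $\kappa=G^2/(\lambda\epsilon)$, it reaches error $\epsilon$ in $O(T+\log\log\kappa)$ rounds and collects $O(\sqrt{d\kappa\log\kappa/T}+dT)$ points in total. The best earlier bound we know of is $\tilde O(\kappa/T^2)$, which we improve by a factor $\sqrt{\kappa/(dT^3)}$, up to logarithms. The main tool is a sampling rule under which a coreset stays valid when it is reused adaptively. A lower bound for support vector machines shows that $\sqrt{d\kappa}$ is the optimal size, up to logarithms, for polylogarithmically many rounds.

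## 1 INTRODUCTION

Many supervised learning methods fit a model by solving

$$\min_{w\in\mathbb R^d} f(w)\equiv\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell_i(w),\tag{1}$$

where $\ell_i(w)=\ell(x_i,y_i,w)$ is the loss on the $i$th training point. Our only assumption is that each $\ell_i$ is convex and $G$-Lipschitz. Logistic regression and support vector machines (SVMs) satisfy it with $G=\max_i\|x_i\|$. Multiclass and structured hinge losses, which depend on more than one margin, are also covered. We write $w_*$ for the minimizer, $\epsilon$ for the target error, and

$$\kappa=G^2/(\lambda\epsilon).$$

The points are partitioned arbitrarily among machines. In one *round*, a coordinator broadcasts a vector, and each machine answers with one vector and some of its points. Receiving point $i$ gives the coordinator the function $\ell_i$.

Reddi, Póczos and Smola [20] introduced an iterative coreset method for distributed data. For Lipschitz margin losses, it replaces the nearly linear losses by one linear function and the remaining points by a cover. Their main result (Theorem 2 in [20]) bounds $\|w_{t+1}-w_*\|^2$ by a quantity linear in the cover radius and the linearization error. The method needs a bound on the current distance to $w_*$. Moreover, a cover of small radius may have exponentially many points in $d$, and so may be the entire dataset.

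Other techniques give smaller summaries, but their size is linear in $\kappa$ unless the number of rounds is large. *We show that a few rounds reduce this dependence to $\sqrt\kappa$, with no smoothness, margin or distributional assumption.*

| Method | Losses | Rounds | Points collected |
|---|---|---|---|
| Iterative covers [20] | margin | $T$ | up to $\min\{n,e^{\Omega(d)}\}$ per round |
| Uniform sample [21] | convex Lipschitz | $1$ | $O(\kappa)$ |
| Sample reuse [14], after smoothing | convex Lipschitz | $\tilde O(T)$ | $\tilde O(\kappa/T^2)$ |
| **Theorem 2** | convex Lipschitz | $O(T+\log\log\kappa)$ | $O(\sqrt{d\kappa\log\kappa/T}+dT)$ |

Our contributions are the following.

- We give a framework in which a coreset need not approximate $f$ on any region. A few one-sided inequalities in expectation suffice (Theorem 1).
- We construct such coresets and obtain the last row of the table (Theorem 2). When $\kappa\ge dT^3$, the term $dT$ is dominated, and the bound is smaller than $\kappa/T^2$ by a factor $\sqrt{\kappa/(dT^3)}$, up to logarithms.
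- We prove that $\tilde\Omega(\sqrt{d\kappa})$ points are needed in polylogarithmically many rounds, already for SVMs on two machines (Theorem 3). We do not determine the optimal power of $T$.

Section 2 reviews earlier work. Sections 3 and 4 present the framework and the algorithm, and Section 5 proves the lower bound.

## 2 RELATED WORK

**Coresets:** Minimizing over a uniform sample of $O(\kappa)$ points gives expected error $\epsilon$ [21]. One-shot coresets that approximate the regularized objective everywhere are studied in [9] and, with optimal dimension-free bounds for classification, in [1]. The combination of a subset and a linear term, refreshed over rounds, is the format of [20]. Adding points on which the previous model turned out to be wrong goes back to Clarkson's algorithm for linear programming [8].

**Variance Reduction and Preconditioning:** The closest quantitative result is due to Jin, Karmarkar, Sidford and Wang [14]. For $L$-smooth losses and any $\alpha\ge\lambda$, they use $\tilde O(\sqrt{\alpha/\lambda})$ full gradients and $\tilde O(L/\alpha)$ sampled points. Replacing each loss by its Moreau envelope with $L=G^2/\epsilon$, and taking $\alpha=\lambda T^2$, gives the third row of the table. Our surrogate is the gradient-corrected one of DANE [22] and of statistical preconditioning [13]. We analyze it with the three-point identity, as is usual under relative smoothness [17]. Those analyses use smoothness or a uniform comparison between the sample and the full loss, and neither is available here.

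**Methods with Many Rounds:** Cutting plane methods solve (1) in $\tilde O(d)$ rounds without collecting points [23]. Interior point methods take $\tilde O(\sqrt d)$ iterations on linear programs [16]. Parallel gradient methods take $\tilde O((d\kappa)^{1/3})$ rounds with polynomially many gradients per round [7]. Our result concerns round budgets below these thresholds.

**Differential Privacy:** We draw each iterate from a Gibbs distribution. This is the regularized exponential mechanism, whose stability is analyzed in [18, 12]. The rate $G^2d/(\lambda m^2)$ that we obtain from $m$ points also appears as the cost of privacy in [5]. That privacy permits reuse of a sample is the insight of [10], and accounting for the leakage of each point separately appears in [11, 15]. Our sampling rule compensates for this leakage by adding points.

**Lower Bounds:** Andoni et al. [2] prove a one-pass $\Omega(\epsilon^{-1/2})$ space bound for SVMs by decoding a support vector from an approximate optimum. Multi-round bounds for linear programming appear in [3]. We combine the decoding idea with pointer chasing, following the argument of Nisan and Wigderson [19].

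## 3 A GENERAL FRAMEWORK

Fix a measurable choice of subgradients $\nabla\ell_i$. Let $\ell=\frac1n\sum_i\ell_i$ and $\nabla\ell=\frac1n\sum_i\nabla\ell_i$. The error at $w$ of the linearization at $v$ is

$$D_i(w,v)=\ell_i(w)-\ell_i(v)-\langle\nabla\ell_i(v),w-v\rangle,\qquad D=\frac1n\sum_iD_i .$$

As a function of $w$, $D_i(w,v)$ is nonnegative, convex and $2G$-Lipschitz, and it vanishes at $v$. We measure progress by

$$\Phi(w)=f(w)-f(w_*)+\frac\lambda2\|w-w_*\|^2+\frac12D(w_*,w).$$

Strong convexity gives $f(w)-f(w_*)\ge\frac\lambda2\|w-w_*\|^2$. We also have $\|w_*\|\le G/\lambda$ and $f(0)-f(w_*)\le G^2/(2\lambda)$. Hence

$$\Phi(w)\ge\lambda\|w-w_*\|^2+\tfrac12D(w_*,w),\qquad \Phi(0)\le 2G^2/\lambda.\tag{2}$$

**Definition 1.** *A coreset at $w_t$ consists of the vector $\nabla\ell(w_t)$ and weights $\omega_{t,i}\ge0$ on the points. We write $\hat D_t=\sum_i\omega_{t,i}D_i$.*

Only points of positive weight have to be communicated. Algorithm 1 leaves the choice of weights open.

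---

**Algorithm 1** Generic Phase

INPUT: $w_0$, length $K\ge1$, tolerance $\gamma\in(0,1/32]$, temperature $\eta>0$.

Set $c=1+4\gamma$ and $\tau=\lambda(K-1)/2$. For $t=0,\dots,K-1$:

1. Compute a coreset at $w_t$.
2. Draw $w_{t+1}$ from the density $\pi_t\propto\exp(-g_t/\eta)$, where
$$g_t(w)=\frac\lambda2\|w\|^2+\langle\nabla\ell(w_t),w\rangle+c\,\hat D_t(w,w_t)+\frac\tau2\|w-w_t\|^2 .$$

OUTPUT: $\bar w$, chosen uniformly at random from $w_1,\dots,w_K$.

---

Given the past, $g_t$ is a positive definite quadratic plus a Lipschitz function. Integration by parts therefore gives, for every fixed $u$,

$$\int\langle\nabla g_t(w),w-u\rangle\,d\pi_t(w)=d\eta.\tag{3}$$

**Theorem 1.** *Suppose that the iterates and the weights have finite second moments, and that:*

1. $\mathbb E\hat D_0(w_*,w_0)\le\mathbb ED(w_*,w_0)$.
2. $\mathbb E[(\hat D_t-\hat D_{t-1})(w_*,w_t)]\le\gamma\,\mathbb ED(w_*,w_t)$ *for* $1\le t<K$.
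3. $\mathbb E\hat D_t(x,y)\ge(1-\gamma)\mathbb ED(x,y)-d\eta/4$ *for* $0\le t<K$ *and for both* $(x,y)=(w_{t+1},w_t)$ *and* $(x,y)=(w_*,w_{t+1})$.

*Let $\Phi_0=\mathbb E\Phi(w_0)$. Let $\theta=8\gamma$ if $K=1$, and $\theta=1/4$ otherwise. Then*

$$\mathbb E\Phi(\bar w)\le\theta\Phi_0+2d\eta,\qquad \sum_{t=0}^{K-1}\mathbb ED(w_{t+1},w_t)\le\frac K{2\gamma}(\theta\Phi_0+2d\eta).$$

*Proof.* For all $u,v,w$, the definitions give

$$\langle\nabla\ell(v),w-u\rangle=\ell(w)-\ell(u)-D(w,v)+D(u,v),$$
$$\langle\nabla\ell_i(w)-\nabla\ell_i(v),w-u\rangle=D_i(w,v)+D_i(u,w)-D_i(u,v),$$
$$2\langle w-v,w-u\rangle=\|w-v\|^2+\|w-u\|^2-\|v-u\|^2 .$$

Introduce

$$e_t=\mathbb Ef(w_t)-f(w_*),\qquad r_t=\tfrac12\mathbb E\|w_t-w_*\|^2,$$
$$a_t=\mathbb ED(w_*,w_t),\qquad \hat a_t=\mathbb E\hat D_t(w_*,w_t),\qquad b_t=\mathbb ED(w_{t+1},w_t).$$

Substitute the three identities into (3) with $u=w_*$ and $v=w_t$, using the last one with $v=0$ for the regularizer. After dropping the nonnegative term $\frac\tau2\mathbb E\|w_{t+1}-w_t\|^2$, we obtain

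$$\begin{aligned}d\eta\ \ge\ & e_{t+1}+(\lambda+\tau)r_{t+1}-\tau r_t\\&+\big[c\,\mathbb E\hat D_t(w_{t+1},w_t)-b_t\big]+\big[c\,\mathbb E\hat D_t(w_*,w_{t+1})-c\hat a_t+a_t\big].\end{aligned}\tag{4}$$

Since $c(1-\gamma)\ge1+2\gamma$, condition 3 bounds the first bracket below by $2\gamma b_t-cd\eta/4$.

For the second bracket, condition 2 gives $\mathbb E\hat D_t(w_*,w_{t+1})\ge\hat a_{t+1}-\gamma a_{t+1}$ when $t<K-1$. Condition 3 gives $c\,\mathbb E\hat D_{K-1}(w_*,w_K)\ge a_K-cd\eta/4$. The terms $\hat a_t$ telescope, and $\hat a_0\le a_0$ by condition 1. So the second brackets sum to at least

$$-4\gamma a_0+(1-c\gamma)\sum_{t=1}^{K-1}a_t+a_K-cd\eta/4 .$$

Now sum (4) over $t$. Using $1-c\gamma\ge\frac12$ and $c(K+1)\le4K$, we get

$$\sum_{t=1}^K\mathbb E\Phi(w_t)+2\gamma\sum_{t=0}^{K-1}b_t\le\tau r_0+4\gamma a_0+2Kd\eta .$$

By (2), $\Phi_0\ge2\lambda r_0+a_0/2$. Therefore

$$\tau r_0+4\gamma a_0\le\max\{(K-1)/4,\,8\gamma\}\,\Phi_0\le K\theta\Phi_0 .$$

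Both claims follow. □

A longer phase makes $g_t$ more strongly convex, which will let us work with fewer points. The obstacle is condition 3. The iterates depend on the coreset, and over many steps they may drift to places where it underestimates $D$. Drawing a new sample in every step would prevent this, but would multiply the size by $K$. The next section shows that $O(d)$ new points per step are enough.

## 4 CORESET ALGORITHM

Let $m\ge1$ be a size parameter. Within a phase, the coreset is built in two steps.

**Step 1:** Begin with a uniform Poisson sample of expected size $m$.

**Step 2:** After each move, add each point at a rate proportional to the error that its linearization made on that move, up to a cap.

Precisely, define

$$q_{0,i}=1,\qquad q_{t,i}=\min\Big\{\gamma,\ \frac{c\,D_i(w_t,w_{t-1})}{m\eta}\Big\}\quad(t\ge1).\tag{5}$$

In step $t$ the coordinator broadcasts $w_t$. Each machine returns the sum of its subgradients at $w_t$. It also sends $Z_{t,i}\sim\mathrm{Poisson}(mq_{t,i}/n)$ copies of each of its points $i$, independently given the past. The weights are

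$$\omega_{t,i}=N_{t,i}/m,\qquad N_{t,i}=Z_{0,i}+\dots+Z_{t,i}.$$

Each step thus takes one round. The coreset is discarded at the end of the phase.

For a target $\mu$, let $\mathrm{PHASE}(w,K,\gamma,\mu)$ denote Algorithm 1 started at $w$, with these weights and

$$\eta=\frac\mu{4d},\qquad m=\Bigg\lceil\frac{18G}\gamma\sqrt{\frac{d\log(1/\zeta)}{\lambda K\mu}}\Bigg\rceil,\qquad \zeta=(384\kappa)^{-2}H^{-5}.\tag{6}$$

Here $H$ is the total number of rounds of Algorithm 2, which depends only on $T$ and $\kappa$.

---

**Algorithm 2** Replenished Coreset Algorithm

INPUT: accuracy $\epsilon$, round parameter $T$.

1. Set $w=0$ and $x=2\kappa/T$.
2. While $x>2$: set $w\leftarrow\mathrm{PHASE}(w,\,1,\,x^{-1/4}/32,\,T\epsilon x^{3/4})$, then $x\leftarrow x^{3/4}$.
3. For $j=\lceil\log_2T\rceil,\dots,1,0$: set $w\leftarrow\mathrm{PHASE}(w,\,\lceil T2^{-j/2}\rceil,\,1/32,\,2^j\epsilon)$.

OUTPUT: $\hat w=w$.

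---

**Theorem 2.** *Let the $\ell_i$ be convex and $G$-Lipschitz, let $\kappa\ge16$, and let $1\le T\le\kappa$. For every partition of the data, Algorithm 2 takes $O(T+\log\log\kappa)$ rounds, and its output satisfies*

$$\mathbb Ef(\hat w)-f(w_*)\le\epsilon,\qquad\mathbb E\|\hat w-w_*\|^2\le\epsilon/\lambda .$$

*The expected number of points sent, summed over all machines and rounds, is*

$$O\Big(\sqrt{\frac{d\kappa\log\kappa}T}+dT\Big).$$

*All implied constants are absolute.*

*Proof.* Line 2 runs $O(\log\log\kappa)$ phases of length one, and the lengths in line 3 sum to $O(T)$. So $H=O(T+\log\log\kappa)$ and $\log(1/\zeta)=O(\log\kappa)$. Every target satisfies $\epsilon\le\mu\le2G^2/\lambda$.

We check the conditions of Theorem 1 for each phase. Conditions 1 and 2 hold because, given the past, the expected increment of the weight of point $i$ is $q_{t,i}/n$. This equals $1/n$ for $t=0$ and is at most $\gamma/n$ afterwards. Condition 3 rests on the following lemma.

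**Lemma 1.** *Fix a phase, a point $i$ and a step $t<K$. For every nonnegative, square-integrable function $\psi$ of $(w_0,\dots,w_{t+1})$,*

$$\mathbb E[\omega_{t,i}\,\psi]\ge\frac1n\Big((1-\gamma)\mathbb E\psi-\sqrt{K\zeta\,\mathbb E\psi^2}\Big).$$

*Proof.* Let $h_k(w)=cD_i(w,w_k)/(m\eta)$. One more copy of point $i$ in the coreset at step $k$ would multiply the density $\pi_k(w_{k+1})$ by

$$\Lambda_k=\frac{e^{-h_k(w_{k+1})}}{\int e^{-h_k}\,d\pi_k}.$$

Let $P(z;r)=e^{-r}r^z/z!$. Given $w_0$, the joint density of $(Z_0,w_1,\dots,Z_t,w_{t+1})$ is

$$\prod_{k=0}^t\Big(\pi_k(w_{k+1})\prod_{j=1}^nP(Z_{k,j};mq_{k,j}/n)\Big).$$

Hold the iterates fixed and increase $Z_{s,i}$ by one. The rates (5) and $\psi$ do not change, since they depend only on the iterates. The factor $\pi_k(w_{k+1})$ is multiplied by $\Lambda_k$ for each $s\le k\le t$. Since $(z+1)P(z+1;r)=rP(z;r)$, shifting the summation variable $Z_{s,i}$ gives

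$$\mathbb E[Z_{s,i}\psi]=\frac mn\,\mathbb E[q_{s,i}\Lambda_s\cdots\Lambda_t\,\psi].$$

Summing over $s\le t$ yields

$$\mathbb E[\omega_{t,i}\psi]=\tfrac1n\mathbb E[Y_t\psi],\qquad\text{where }Y_{-1}=0,\quad Y_k=(Y_{k-1}+q_{k,i})\Lambda_k.\tag{7}$$

Let $A$ be the event that $\Lambda_k\ge e^{-\gamma}$ for all $k\le t$. Because $h_k\ge0$, we always have $\Lambda_k\ge e^{-h_k(w_{k+1})}$. On $A$, therefore,

$$\Lambda_k\ge e^{-q_{k+1,i}}\ge1-q_{k+1,i}.$$

If $Y_{k-1}+q_{k,i}\ge1$, it follows that $Y_k+q_{k+1,i}\ge1$. The premise holds for $k=0$. By induction, $Y_t\ge1-\gamma$ on $A$.

To bound the probability of $A^c$, we use a standard consequence of the logarithmic Sobolev inequality [4, 6]. If $\pi\propto e^{-V}$ with $V$ strongly convex of modulus $\alpha$, and $h$ is $L$-Lipschitz with mean $\bar h$ under $\pi$, then

$$\int e^{s(h-\bar h)}d\pi\le e^{s^2L^2/(2\alpha)}\quad\text{for all }s\in\mathbb R .$$

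Conditionally on the past, apply this to $\pi_k$ and $h_k$, with $\alpha=(\lambda+\tau)/\eta\ge\lambda K/(2\eta)$ and $L=2cG/(m\eta)$. By (6) and $c\le9/8$,

$$\rho^2:=L^2/\alpha\le\frac{32c^2G^2d}{m^2\lambda K\mu}\le\frac{\gamma^2}{8\log(1/\zeta)}\le\gamma .$$

The case $s=-1$ gives $\log\Lambda_k\ge-(h_k(w_{k+1})-\bar h_k)-\rho^2/2$. Hence $\Lambda_k<e^{-\gamma}$ requires $h_k(w_{k+1})-\bar h_k>\gamma/2$. By the Chernoff bound, this has probability at most $e^{-\gamma^2/(8\rho^2)}\le\zeta$.

Thus $\Pr(A^c)\le K\zeta$. Since $Y_t\ge0$ everywhere, (7) and the Cauchy–Schwarz inequality finish the proof. □

To apply the lemma we need a crude moment bound.

**Lemma 2.** *Every iterate $w$ of Algorithm 2 satisfies $(\mathbb E\|w\|^2)^{1/2}\le6H^2G/\lambda$.*

*Proof.* Let $v=\tau w_t/(\lambda+\tau)$. Then $g_t$ is $\frac{\lambda+\tau}2\|w-v\|^2$ plus a function with Lipschitz constant $G_t=G(1+2c\sum_i\omega_{t,i})$. Put $\sigma^2=\int\|w-v\|^2d\pi_t$. Equation (3) with $u=v$ gives $\lambda\sigma^2\le d\eta+G_t\sigma$. Since $d\eta\le G^2/\lambda$, we get $\sigma\le(G_t+G)/\lambda$.

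The number of points sent in one step is conditionally Poisson with mean at most $m$, so its $L^2$ norm is at most $\sqrt2\,m$. Hence $\sum_i\omega_{t,i}$ has $L^2$ norm at most $\sqrt2K$, and $\sigma$ has $L^2$ norm at most $6KG/\lambda$. As $\|v\|\le\|w_t\|$, each round increases the $L^2$ norm of the iterate by at most $6HG/\lambda$. The output of a phase is one of its iterates, chosen independently, and there are $H$ rounds in all. □

By Lemma 2, both $\psi=D_i(w_{t+1},w_t)$ and $\psi=D_i(w_*,w_{t+1})$ have $L^2$ norm at most $24H^2G^2/\lambda$. The choice of $\zeta$ then gives

$$\sqrt{K\zeta\,\mathbb E\psi^2}\le\epsilon/16\le d\eta/4 .$$

Summing Lemma 1 over $i$ proves condition 3. The proof of Lemma 2 also supplies the required second moments. Theorem 1 therefore applies to every phase, with $2d\eta=\mu/2$.

It remains to follow the schedule. Write $M=\sqrt{d\kappa\log\kappa/T}$.

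*Line 2.* The invariant is $\mathbb E\Phi(w)\le T\epsilon x$, which holds initially by (2). A phase with target $\mu=T\epsilon x^{3/4}$ ends with

$$\mathbb E\Phi\le8\gamma T\epsilon x+\mu/2=3\mu/4,$$

so the invariant is preserved. The phase sends $m=O(1+x^{-1/8}M)$ points in expectation. Read backwards, the values of $x$ in these phases exceed $2,\,2^{4/3},\,2^{(4/3)^2},\dots$, so $\sum x^{-1/8}=O(1)$. Line 2 thus sends $O(M+\log\log\kappa)=O(M)$ points and ends with $\mathbb E\Phi\le2T\epsilon$.

*Line 3.* Inductively, the phase with target $\mu=2^j\epsilon$ starts with $\Phi_0\le2\mu$ and ends with $\mathbb E\Phi\le\Phi_0/4+\mu/2\le\mu$. Since $K\mu\ge T\epsilon2^{j/2}$, its initial sample has expected size $m=O(1+2^{-j/4}M)$. By (5) and the second conclusion of Theorem 1, the expected number of points added later is at most

$$\frac c\eta\sum_{t=0}^{K-1}\mathbb ED(w_{t+1},w_t)\le\frac c\eta\cdot16K\mu\le72Kd .$$

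Summing over $j$ gives $O(M+dT)$ points.

The last phase ends with $\mathbb E\Phi(\hat w)\le\epsilon$. Both accuracy bounds follow from the definition of $\Phi$ and (2). □

We add three remarks.

1. In the terms of [20], a total budget of $M\gtrsim dT$ points gives root mean square distance $\tilde O\big(\frac{G}{\lambda M}\sqrt{d/T}\big)$ from $w_*$. The algorithm needs no estimate of its current distance to $w_*$.
2. Choosing the better of Theorem 2 and [14] gives $\tilde O(\min\{\kappa/T^2,\sqrt{d\kappa/T}\})$ points in $\tilde O(T)$ rounds, for $T\le\sqrt\kappa$.
3. The theorem is stated for exact sampling from $\pi_t$. The sampler of [12] handles a quadratic plus an average of Lipschitz convex functions in polynomial time, with any total variation error $\delta$. Using it changes the law of the run by at most $H\delta$. The constant-probability guarantees given by Markov's inequality therefore carry over.

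**Logistic regression and SVMs:** For margin losses, $D_i(w_t,w_{t-1})$ is computed from the two most recent margins of point $i$. For the hinge loss it equals $|1-y_iw_t^\top x_i|$ if the margin crossed $1$ in the last move, and zero otherwise. So after the initial sample of a phase, only points that have just crossed the margin are sent. This supports the intuition in [20] that the remaining points can be left to the linear term.

## 5 LOWER BOUND

In this section two machines may send arbitrary self-delimiting binary messages, simultaneously in each round. All messages and random coins are visible to everyone, so the coordinator's broadcasts carry no further information. We absorb the labels into the points and take $\ell_i(w)=\max\{0,1-\langle x_i,w\rangle\}$ with $\|x_i\|\le G=2$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $T\ge1$ be an integer, $\kappa\ge16$, $d\ge CT^3\log\kappa$ and $\kappa\ge CdT^7\log\kappa$. Then there are $\lambda,\epsilon$ with $G^2/(\lambda\epsilon)=\kappa$, and a distribution over SVM instances in $\mathbb R^d$, on which every $T$-round protocol with $\mathbb E[f(\hat w)-f(w_*)]\le\epsilon$ sends*

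$$\Omega\Big(T^{-11/2}\sqrt{d\kappa/\log\kappa}\Big)$$

*bits in expectation. On these instances a point can be encoded in $O(\log\kappa)$ bits, and the sum of any subset of the points in $O(d\log\kappa)$ bits.*

*Proof.* Set

$$k=T+1,\quad\alpha=\frac1{8k},\quad p=\lceil256k^2\log\kappa\rceil,\quad r=\Big\lfloor\frac{d-1}{kp}\Big\rfloor,\quad Q=\Big\lfloor\frac1{k^2}\sqrt{\frac\kappa{2048\,r}}\Big\rfloor .$$

For large $C$, we have $r=\Theta(d/(T^3\log\kappa))$ and $4T^3\log\kappa\le Q\le\kappa$.

For $a\in[r]$ and $j\in[k]$, draw independent uniform functions $\phi_{a,j}:[Q]\to[Q]$. The first machine holds those with $j$ odd, and the second those with $j$ even. Define the pointers $z_{a,0}=1$ and $z_{a,j}=\phi_{a,j}(z_{a,j-1})$.

**Lemma 3.** *A $T$-round protocol that correctly guesses an expected fraction at least $3/4$ of $z_{1,k},\dots,z_{r,k}$ sends $S\ge rQ/(4T^2)$ bits in expectation.*

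*Proof.* Let $\mathcal H_t$ consist of the coins, the messages of the first $t$ rounds, and all $z_{a,j}$ with $j\le t$. Let $\delta_t$ be the expected total variation distance from uniform of the law of $z_{a,t+1}$ given $\mathcal H_t$, averaged over $a$. Then $\delta_0=0$. The expected fraction of correct guesses is at most $1/Q+\delta_T$, so $\delta_T\ge1/2$.

Fix $t\ge1$. Let $\mathcal H'$ be $\mathcal H_{t-1}$ together with the round-$t$ message of the machine that holds layer $t+1$. Every message and pointer is a function of earlier items and one machine's input. Hence the two inputs are independent given $\mathcal H_{t-1}$, and also given $\mathcal H'$. The items of $\mathcal H_t$ missing from $\mathcal H'$ are determined by $\mathcal H_{t-1}$ and the other machine's input. Consequently:

- $\phi_{a,t+1}$ has the same law given $\mathcal H_t$ as given $\mathcal H'$;
- $z_{a,t}$ has the same law given $\mathcal H'$ as given $\mathcal H_{t-1}$.

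Let $\Delta_{a,z}\in[0,1]$ be the distance from uniform of the law of $\phi_{a,t+1}(z)$ given $\mathcal H'$. The two observations give

$$\delta_t=\frac1r\sum_a\mathbb E\Delta_{a,z_{a,t}}\le\delta_{t-1}+\frac1{rQ}\sum_{a,z}\mathbb E\Delta_{a,z}.$$

The values $\phi_{a,t+1}(z)$ are independent of each other and of the coins. Their mutual informations with $\mathcal H'$ therefore sum to at most the entropy of $\mathcal H'$ given the coins, which is at most $S+rT\log Q$ nats. By Pinsker's and Jensen's inequalities,

$$\delta_t\le\delta_{t-1}+\sqrt{\frac{S+rT\log Q}{2rQ}} .$$

Summing over $t$ gives $S+rT\log Q\ge rQ/(2T^2)$. The claim follows from $Q\ge4T^3\log Q$. □

We now encode the pointers in an SVM. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_Q\in\{\pm p^{-1/2}\}^p$ with $|\langle v_z,v_{z'}\rangle|\le\alpha$ for $z\ne z'$. Reserve one coordinate vector $e$, and $rk$ further disjoint blocks of $p$ coordinates. Write $v_z^{a,j}$ for $v_z$ placed in block $(a,j)$.

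For each $a$, the holder of layer $1$ creates the point $v^{a,1}_{z_{a,1}}$. For $j\ge2$, the holder of layer $j$ creates the points

$$x_{a,j,z}=(1+2\alpha)e+v^{a,j}_{\phi_{a,j}(z)}-v_z^{a,j-1},\qquad z\in[Q].$$

This makes at most $n_0=rkQ$ points, each of norm at most $2$. The first machine adds $n_0$ copies of $-e$, $2n_0$ copies of $e$, and enough zero vectors to make $n=4n_0$. Set $\lambda=1/(nk)$ and $\epsilon=4/(\lambda\kappa)$. We claim that

$$w_*=e+\sum_{a,j}\sigma_j\,v^{a,j}_{z_{a,j}},\qquad\sigma_j=1-2\alpha(j-1)\in[3/4,1].$$

It suffices to write $\lambda nw_*=\sum_i\nu_ix_i$ with $\nu_i\in[0,1]$, where $\nu_i=1$ at margins below $1$ and $\nu_i=0$ at margins above $1$.

- A point $x_{a,j,z}$ with $z\ne z_{a,j-1}$ has margin at least $1+2\alpha-\alpha-\alpha=1$. Give it coefficient $0$.
- The remaining point of chain $a$ in layer $j$ has margin exactly $1$. Give it coefficient $\frac1k\sum_{j'\ge j}\sigma_{j'}$. Since $\lambda n=1/k$, this satisfies the equation in every block.
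- The chain points contribute some $F\in[0,2rk]\subseteq[0,n_0]$ along $e$. Give coefficient $1$ to the copies of $-e$ and to the zero vectors. The copies of $e$ have margin $1$, and the coefficient $(1/k+n_0-F)/(2n_0)\in[0,1]$ satisfies the equation along $e$.

This proves the claim.

The choice of $Q$ gives $\kappa\ge2048rk^4Q^2$, which is equivalent to $\epsilon\le\lambda r/32$. By strong convexity, $\mathbb E\|\hat w-w_*\|^2\le r/16$. The vectors $\sigma_kv_z$ are at pairwise distance at least $\frac34\sqrt{2-2\alpha}>1$. Rounding block $(a,k)$ of $\hat w$ to the nearest of them therefore recovers $z_{a,k}$, unless the error in that block is at least $1/2$. The expected number of such blocks is at most $r/4$. Lemma 3 now gives

$$S\ge\frac{rQ}{4T^2}=\Omega\big(\sqrt{r\kappa}/T^4\big),$$

which is the stated bound.

Finally, a chain point is specified by $(a,j,z,\phi_{a,j}(z))$, which takes $O(\log\kappa)$ bits. Each coordinate of a subset sum is an integer multiple of $2\alpha$ or of $p^{-1/2}$, and has magnitude at most $2n\le\kappa$. This gives the encoding bounds. □

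Consider an algorithm that sends $M$ points in total, together with one hinge subgradient per machine per round. Take the usual choice of $0$ or $-x_i$ at the kink. On these instances it uses $O((M+dT)\log\kappa)$ bits. The same is true of any algorithm whose weights and linear terms have $O(\log\kappa)$ bits per entry, however it selects its points. Theorem 3 then gives

$$M+dT=\Omega\Big(\frac{\sqrt{d\kappa}}{T^{11/2}\log^{3/2}\kappa}\Big).$$

So when the number of rounds lies between a sufficiently large multiple of $\log\log\kappa$ and $\mathrm{polylog}\,\kappa$, and $\mathrm{polylog}\,\kappa\le d\le\kappa/\mathrm{polylog}\,\kappa$, the optimal total coreset size is $\tilde\Theta(\sqrt{d\kappa})$. This is a statement about the number of points. A general point occupies $d$ words, and we do not claim optimal bit complexity.

## 6 CONCLUSION

A weighted subset and one linear function per round suffice to minimize any regularized convex Lipschitz loss with $\tilde O(\sqrt{d\kappa/T}+dT)$ points in $O(T+\log\log\kappa)$ rounds. Sampling the iterates limits how much they reveal about the coreset, and adding badly linearized points compensates for what they do reveal. The size is optimal up to logarithms for polylogarithmically many rounds. For larger $T$, our upper and lower bounds scale as $T^{-1/2}$ and $T^{-11/2}$, and the correct exponent remains open.
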